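# The Price of Online Robust Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study *online robust mean estimation*: $n$ sensors, $k$ of them corrupt, report a vector in each of $T$ rounds, and the learner must commit to an estimate of the honest mean after every round. Kane et al. (2024) introduced this problem. Their general algorithm loses a factor $\log T$ against the offline error, and they asked whether this loss is necessary. We determine the loss under resilience, the standard condition that makes the offline problem solvable in any norm. For $n\ge 80k$, the worst-case loss among norms with UMD constant at most $\beta$ is $\Theta(\min\{\beta,\log 2T,\log 2k\})$. So a factor $\log T$ suffices in every norm and is necessary in some, including $\ell_\infty$. In the Euclidean norm a constant factor suffices, with no independence or second-moment assumption. The upper bounds are information-theoretic. They use a device resembling the running-maximum technique that Marinov et al. (2026) developed for opportunistic approachability.

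## 1 Introduction

Robust mean estimation is a basic tool for learning from sources that cannot all be trusted. Its offline statistical theory rests on a simple condition. Call the honest data *resilient* if deleting a small fraction of them moves their mean by at most $\delta$. The honest mean can then be recovered to within $O(\delta)$, in any norm (Steinhardt et al., 2018).

In sensor networks and federated learning, the same sources report repeatedly and an estimate is due after each report. Kane et al. (2024) model this with $n$ sensors, of which a fixed but unknown set of $k=\varepsilon n$ is corrupt. In round $t$ every sensor reports a vector, and the learner outputs an estimate $\hat\mu_t$ of that round's mean $\mu_t$. The total error is $(\sum_t\|\hat\mu_t-\mu_t\|^2)^{1/2}$. The difficulty is that later reports may expose a sensor whose earlier reports have already been used.

In the Euclidean norm, Kane et al. give an efficient algorithm with error $O(\delta\log T)$. It assumes *stability*, which is resilience together with a second-moment condition. They ask whether the factor $\log T$ is information-theoretically necessary. They remove it for several families of distributions with independent rounds, using an inefficient estimator and a number of samples exponential in $T$. To our knowledge these are the best published bounds, and no published lower bound separates the online problem from the offline one.

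### 1.1 Our Results and Technical Overview

The *price* of a norm is the best ratio that an online estimator can guarantee between its error and the resilience of the honest data (Definition 2.1). Offline, this ratio lies between $1$ and $4$ in every norm. Online, we bound it using the UMD constant of the norm, which measures how much a martingale can grow when the signs of its increments are changed. This constant equals $1$ for the Euclidean norm.

**Theorem 1.1.** *Let $k,T\ge1$, $n\ge80k$ and $\beta\ge1$. Over finite-dimensional normed spaces with UMD constant at most $\beta$, the supremum of the price is*
$$\Theta\big(\min\{\beta,\ \log 2T,\ \log 2k\}\big),$$
*with universal implied constants.*

The theorem has three parts.

- **Every norm (Theorem 3.5).** The price is $O(\log(2\min\{T,k\}))$.
- **UMD norms (Theorem 4.1).** The price is $O(\beta)$. This answers the question of Kane et al. in their own setting: in the Euclidean norm the logarithm is unnecessary for every resilient distribution, with polynomially many samples (Corollary 4.3). The price is also bounded for $\ell_q$ and Schatten-$q$ norms, for each fixed $1<q<\infty$.
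- **Lower bound (Theorem 5.1).** The price is $\Omega(\log T)$ for an explicit norm in dimension $O(T^5)$, and for $\ell_\infty$ in dimension $2^T$. This needs only polynomially many sensors and holds at a constant corruption rate.

Part of our argument resembles a technique of Marinov et al. (2026). Their learner must approach a target that is defined only in hindsight. They replace its fluctuating losses by their running maximum. This surrogate is a valid upper bound, and it has bounded path length because it is monotone. They then compare the learner, epoch by epoch, with targets that are consistent with the final one.

We apply a similar device to the learner's suspicion of each sensor. By minimax duality we may assume that the instance is drawn from a known prior. The posterior probability that a sensor is corrupt can fluctuate for a long time, so we discard a sensor once the *running maximum* of that probability reaches $1/4$. The trusted set then only shrinks, and its path length is $O(k)$. Its final mean is a consistent target, and it remains to predict that target online.

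A sensor is still probably honest at the moment it is discarded. Any harm it has done can therefore be charged to an outcome in which it is honest, where resilience limits the harm. For a general norm we make this charge over dyadic epochs, once per scale. For a UMD norm a martingale square function handles all scales together.

Our upper bounds use the minimax theorem and compactness, and we make no claim about running time. Two questions remain open.

1. How does the price depend on the dimension for specific norms? For $\ell_\infty^d$ with $T$ and $k$ large, our bounds are $\Omega(\log\log d)$ and $O(\log d)$. For $\ell_1^d$ we do not know whether it is bounded.
2. Can the upper bounds be attained in polynomial time, given an oracle for the offline problem?

### 1.2 Related Work

**Robust mean estimation.** Efficient offline estimators in high dimensions begin with Diakonikolas et al. (2016) and Lai et al. (2016). The closest work to ours is Kane et al. (2024), whose filter also has monotone weights and whose logarithm comes from a recursive argument. Their filter needs a spectral certificate to decide which sensors to down-weight. Resilience supplies no such certificate, and the running maximum lets us do without one. Streaming robust estimation (Diakonikolas et al., 2022) is a different problem, in which whole samples arrive over time and only one answer is required.

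**Byzantine learning.** Many methods aggregate gradients robustly in each round separately; see Gaucher et al. (2026) for a recent treatment. Alistarh et al. (2018) and Karimireddy et al. (2021) use each worker's history. Their guarantees concern optimization under stochastic assumptions on the gradients.

**Other tools.** Passing to a prior is standard in online learning (Abernethy et al., 2009). For us it takes the place of the two online learners of Marinov et al. We combine estimators with the metric median of Nemirovski and Yudin (1983), which is a weighted form of the offset maximum of Marinov et al. Lemma 3.6 uses tangent sequences (de la Peña and Giné, 1999) and a thinning step in the style of contention resolution (Chekuri et al., 2014). The lower bound draws on the harmonic kernel from triangular truncation (Kwapień and Pełczyński, 1970), the failure of martingale decoupling in $c_0$ (Garling, 1990), and polynomial designs (Nisan and Wigderson, 1994).

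## 2 Model and Preliminaries

### 2.1 Notation

Let $\mathcal X=(\mathbb R^d,\|\cdot\|_{\mathcal X})$ be a normed space. For $y\in\mathcal X^T$ and $I\subseteq[T]$, put
$$\|y\|_I=\Big(\sum_{t\in I}\|y_t\|_{\mathcal X}^2\Big)^{1/2},\qquad \|y\|=\|y\|_{[T]}.$$
The dual norm $\|\cdot\|_*$ is formed in the same way from $\mathcal X^*$. The letter $C$ and the notation $O(\cdot)$ refer to universal constants. Throughout, $k\ge1$ and $n\ge80k$.

### 2.2 Resilience and the Price of Answering Online

The data are $x=(x_1,\dots,x_n)$, where $x_i\in\mathcal X^T$ lists the reports of sensor $i$. We write $x_{\le t}$ for all reports of the first $t$ rounds, and $\mu_S=|S|^{-1}\sum_{i\in S}x_i$. An *online estimator* outputs $\hat\mu_t$ as a function of $x_{\le t}$. An *instance* is a pair $(x,G)$, where $G\subseteq[n]$ is a set of $n-k$ honest sensors. We put $x_i^\circ=x_i-\mu_G$.

**Definition 2.1 (Resilience and price).** The resilience of an instance is
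$$\rho(x,G)=\frac1n\max_{A\subseteq G,\ |A|\le k}\Big\|\sum_{i\in A}x_i^\circ\Big\|.$$
A *$\delta$-instance* is one with $\rho(x,G)\le\delta$. The *price* of $\mathcal X$, for given $n,k,T$, is the infimum of all $R$ such that some online estimator satisfies $\|\hat\mu-\mu_G\|\le R\,\rho(x,G)$ on every instance.

Up to a factor $2$, $\rho$ is the largest change in the honest mean caused by deleting at most $k$ honest sensors. The estimator knows neither $G$ nor $\rho$, so its guarantee holds for all sets $G$ at once.

**Lemma 2.2.** *Let $(x,G)$ be a $\delta$-instance.*

*(a) For $f\in[-1,1]^G$, we have $\|\sum_{i\in G}f_ix_i^\circ\|\le2n\delta\max\{1,\|f\|_1/k\}$.*

*(b) If $(x',G')$ is a $\delta'$-instance and $x'$ agrees with $x$ on the rounds in $I$, then $\|\mu_G(x)-\mu_{G'}(x')\|_I\le2(\delta+\delta')$.*

*Proof.* A vector in $[0,1]^G$ of mass at most $k$ is a convex combination of indicators of sets of size at most $k$. Applying this to the rescaled positive and negative parts of $f$ gives (a).

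For (b), we have $\mu_{G\cap G'}(x)-\mu_G(x)=-|G\cap G'|^{-1}\sum_{i\in G\setminus G'}x_i^\circ$, which has norm at most $2\delta$. The symmetric bound holds for $x'$, and $\mu_{G\cap G'}(x)=\mu_{G\cap G'}(x')$ on $I$. ∎

By (b), the offline estimator that returns the mean of a set minimizing $\rho$ has ratio at most $4$. No estimator has ratio below $1$. To see this, let $k$ sensors report $v\ne0$ and the others report $0$. The zero sensors have resilience $0$, which forces the output $0$. A set $G$ containing the other $k$ sensors has $\|\mu_G\|\ge k\|v\|/n\ge\rho(x,G)$.

### 2.3 Martingale Inequalities

We use three classical inequalities.

- **Maximal inequality.** If $p$ is a nonnegative martingale and $\theta$ is a stopping time, then $\Pr(\exists s\ge\theta:p_s\ge a\mid\mathcal F_\theta)\le p_\theta/a$ on $\{\theta<\infty\}$.
- **Davis (1970).** A real martingale with $M_0=0$ satisfies $\mathbb E\sup_s|M_s|\le C\,\mathbb E(\sum_s(M_s-M_{s-1})^2)^{1/2}$.
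- **Khintchine.** Independent uniform signs $\sigma_s$ satisfy $(\sum_sa_s^2)^{1/2}\le C\,\mathbb E|\sum_s\sigma_sa_s|$ for all reals $a_s$.

**Definition 2.3 (UMD constant).** Let $\beta(\mathcal X)$ be the least $\beta$ such that
$$\mathbb E\Big\|\sum_s\sigma_s\Delta_s\Big\|_{\mathcal X}^2\le\beta^2\,\mathbb E\Big\|\sum_s\Delta_s\Big\|_{\mathcal X}^2$$
for all finite $\mathcal X$-valued martingale difference sequences $(\Delta_s)$ and all fixed signs $\sigma_s$.

If $|y|\le\|y\|_{\mathcal X}\le\beta|y|$ for an inner-product norm $|\cdot|$, then $\beta(\mathcal X)\le\beta$ by orthogonality. We also use $\beta(\mathcal X^*)=\beta(\mathcal X)$. For $1<q<\infty$, the constants of $\ell_q$ and of the Schatten-$q$ norm are bounded in terms of $q$ alone. Those of $\ell_1^d$ and $\ell_\infty^d$ are $O(\log2d)$. See Hytönen et al. (2016, Chapters 4 and 5).

## 3 A Framework for Online Robust Estimation

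Both upper bounds use the same reduction and the same target. They differ only in how the target is predicted. The lemmas of this section are proved in Appendix A.

A *prior* is a finitely supported distribution on instances. An estimator is *convex* if each output lies in the convex hull of that round's reports.

**Lemma 3.1 (Priors suffice).** *Suppose that for every $\delta>0$ and every prior on $\delta$-instances, some randomized convex online estimator has error at most $R\delta$ with probability at least $3/4$. Then the price is at most $24R+16$.*

Fix a prior on $\delta$-instances. One round can expose a sensor completely, so we subdivide time until information arrives in small steps.

**Lemma 3.2 (Slow revelation).** *There are a filtration $(\mathcal F_s)_{s\ge0}$ generated by fair coin tosses, a random instance $(x,G)$ distributed as the prior, and almost surely finite stopping times $s_1\le\dots\le s_{T+1}$ with the following properties.*

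1. *The reports $x_{\le t}$ are $\mathcal F_{s_t}$-measurable, and $(x,G)$ is $\mathcal F_{s_{T+1}}$-measurable.*
2. *One toss changes the conditional probability of any event about $(x,G)$ by at most $1/32$.*
3. *A randomized online estimator can generate the tosses up to time $s_t$ by round $t$, with the correct joint law with the instance.*

**The running maximum.** Define
$$p_s(i)=\Pr(i\notin G\mid\mathcal F_s),\qquad p_s^*(i)=\max_{r\le s}p_r(i),\qquad \tau_i=\min\{s:p_s^*(i)\ge1/4\}.$$
Note that $\sum_ip_s(i)=k$. Sensor $i$ is *flagged* if $\tau_i<\infty$. List the flagged sensors as $i_1,i_2,\dots$ in order of $\tau_i$, breaking ties by index.

Let $K=40k\le n/2$. The *discarded* set $D$ consists of the first $K$ sensors on the list, or all of them if there are fewer. The *target* is
$$u=\mu_{[n]\setminus D}.$$

**Lemma 3.3.**

*(a) Path length. For $0<a\le 1$, the number $N_a$ of sensors with $p_\infty^*(i)\ge a$ satisfies $\mathbb EN_a\le k/a$ and $\mathbb EN_a^2\le2(k/a)^2$.*

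*(b) Validity. Every sensor outside $G$ is flagged. If $s<\tau_i$ or $0<s=\tau_i$, then $p_s(i)\le1/3$.*

*(c) Consistency. With probability at least $9/10$, $\|u-\mu_G\|\le160\delta$.*

A *prediction rule* is a sequence $\hat u$ in which $\hat u_t$ is $\mathcal F_{s_t}$-measurable and lies in the convex hull of the reports of round $t$.

**Theorem 3.4.** *Suppose that for every $\delta>0$ and every prior on $\delta$-instances, there are a prediction rule $\hat u$ and a random variable $\mathrm{err}$ with*
$$\|\hat u-\mu_G\|\le\|u-\mu_G\|+\mathrm{err},\qquad \mathbb E\,\mathrm{err}^2\le(\gamma\delta)^2.$$
*Then the price is $O(1+\gamma)$.*

*Proof.* By Lemma 3.2, the rule can be run as a randomized convex online estimator. By Lemma 3.3(c) and Markov's inequality, its error exceeds $(160+3\gamma)\delta$ with probability at most $1/10+1/9<1/4$. Apply Lemma 3.1. ∎

### 3.1 Arbitrary Norms

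The simplest rule averages the sensors that have not yet been discarded. Let
$$D_t=\{i\in D:\tau_i>s_t\},\qquad S_t=([n]\setminus D)\cup D_t,\qquad \hat u_t=\mu_{S_t,t}.\tag{1}$$
The set $S_t$ is known at time $s_t$. The set $D_t$ contains the sensors that are used in round $t$ and discarded afterwards.

**Theorem 3.5.** *In every norm, the price is $O(\log(2\min\{T,k\}))$.*

The proof, in Appendix A, splits the effect of the sets $D_t$ into dyadic scales. Each scale is controlled by the next lemma.

**Lemma 3.6 (One scale of epochs).** *Let $\theta_1\le\dots\le\theta_J$ be finite stopping times. Let $I_1,\dots,I_J$ be disjoint random sets of rounds, where $I_e\subseteq\{t:s_t\le\theta_e\}$ is $\mathcal F_{\theta_e}$-measurable. Let $A_1,\dots,A_J$ be disjoint random subsets of $D$ such that $p_{\theta_e}(i)\le1/3$ for all $i\in A_e$. Then*
$$\mathbb E\sum_e\Big\|\sum_{i\in A_e}x_i^\circ\Big\|_{I_e}^2\le C(n\delta)^2.$$

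## 4 Improved Rates

Rule (1) makes no allowance for sensors that will be discarded later. To remove the logarithm we predict the target itself:
$$\hat u_t=\mathbb E[u_t\mid\mathcal F_{s_t}].\tag{2}$$

### 4.1 Improved Rates for UMD Norms

**Theorem 4.1.** *The price of $\mathcal X$ is $O(\beta(\mathcal X))$.*

The proof, in Appendix B, tests the error against a dual direction. This gives a scalar martingale for each pair of sensors. The following lemma bounds the contribution of a pair using only the outcomes in which both sensors are honest and at least one has come under mild suspicion. Put
$$W=\{i:p^*_\infty(i)\ge1/32\},\qquad \mathcal E_{ij}=\big\{i,j\in G\text{ and }\{i,j\}\cap W\ne\emptyset\big\}.$$

**Lemma 4.2.** *Fix $i\ne j$ and let $\tau=\min\{\tau_i,\tau_j\}$. Let $\phi\in[0,1]$ be $\mathcal F_\tau$-measurable and vanish on $\{\tau=\infty\}$. Let $Z$ be a bounded real martingale with $Z_0=0$, and let $V=(\sum_s(Z_s-Z_{s-1})^2)^{1/2}$. Then*
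$$|\mathbb E[Z_\infty\phi]|\le C\,\mathbb E\big[(|Z_\infty|+V)\mathbf 1_{\mathcal E_{ij}}\big].$$

### 4.2 Improved Rates in the Statistical Model

In the model of Kane et al., the norm is Euclidean and the sensors are i.i.d. draws from a distribution $P$ on $\mathbb R^M$, where $M=dT$. An adversary sees the whole sample and replaces up to $\varepsilon n$ of the sensors. If $P$ has mean $\mu^*$, define its resilience by
$$\delta_P(\varepsilon)=\sup\big\{\|\mathbb E[w(X)(X-\mu^*)]\|_2:\ 0\le w\le1,\ \mathbb Ew(X)\le\varepsilon\big\}.$$

**Corollary 4.3.** *Let $0<\varepsilon\le1/200$ and $n\ge M/\varepsilon^2$. There is one online estimator that, for every $P$ with a finite mean, satisfies $\|\hat\mu-\mu^*\|_2=O(\delta_P(\varepsilon))$ with probability at least $9/10$.*

The proof is in Appendix B. The error is $O(\varepsilon^{1-1/r})$ when all unit projections have $r$-th absolute central moment at most $1$. It is $O(\varepsilon\sqrt{\log(1/\varepsilon)})$ for $1$-sub-Gaussian $P$. These are the offline rates for these classes, and the rounds may be arbitrarily dependent. The corollary does not recover the rate $O(\varepsilon)$ that Kane et al. obtain for spherical Gaussians, which uses more than resilience.

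## 5 Discussion on Optimality

One construction shows that both upper bounds are tight.

**Theorem 5.1.** *For each integer $L\ge2$ there is a normed space $\mathcal X_L$ of dimension at most $4L^5$, with $\beta(\mathcal X_L)\le1+\ln L$, that has the following property. For all $T\ge L$, $k\ge(2L)^{18}$ and $n\ge80k$, there are $\delta>0$ and a prior on $\delta$-instances under which every randomized online estimator has*
$$\|\hat\mu-\mu_G\|\ge\Big(\frac{\ln L}{400}-1\Big)\delta$$
*with probability at least $1-e^{-L/16}$. The same lower bound holds in $\ell_\infty^{2^L}$.*

*Proof of Theorem 1.1.* Theorems 3.5 and 4.1 give the upper bound. For the lower bound, take $L=\lfloor\min\{T,e^{\beta-1},k^{1/18}/2\}\rfloor$. When $L$ exceeds a universal constant, use Theorem 5.1. Otherwise use the fact that every price is at least $1$. ∎

We now describe the construction, and analyze it in Appendix C. The adversary walks down a binary tree, one step per round, and the corrupt sensors are those attached to its path. Each round depends on the whole unknown remainder of the path, with harmonic weights.

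### 5.1 The Norm

Choose a prime $Q$ with $L^2<Q\le2L^2$, and put $q=Q-1$. The coordinates are $\mathcal A=[L]\times(\mathbb F_Q\setminus\{0\})\times\mathbb F_Q$, so $d=|\mathcal A|\le4L^5$. For a binary string $v$ of length $r\le L$, define $P_v(a)=\sum_{l=1}^rv_la^{l-1}$. For $r\ge1$, let
$$C_v=\{(r,a,P_v(a)):a\ne0\}.$$
Each $C_v$ has $q$ elements. Distinct strings of equal length give sets sharing fewer than $L$ elements. Strings of different lengths give disjoint sets.

For $y\in\mathbb R^{\mathcal A}$, let $y[v]$ be the average of $y$ over $C_v$. With $H_L=\sum_{j\le L}1/j$, define
$$\operatorname{path}(y)=\max_{\xi\in\{0,1\}^L}\Big|\sum_{j=1}^L\frac{y[\xi_{\le j}]}j\Big|,\qquad |y|^2=\frac1{qH_L}\sum_{(j,a,b)\in\mathcal A}\frac{y(j,a,b)^2}j.$$
The norm of $\mathcal X_L$ is $\max\{\operatorname{path}(y),|y|\}$. Cauchy–Schwarz gives $\operatorname{path}(y)\le H_L|y|$, so $\beta(\mathcal X_L)\le H_L\le1+\ln L$.

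For a string $\pi$ of length $t-1$, define a linear map that moves the root to $\pi$:
$$(R_\pi y)(j,a,b)=y\big(t-1+j,\ a,\ P_\pi(a)+a^{t-1}b\big).$$
The value is $0$ if $t-1+j>L$. This map sends level $t-1+j$ bijectively to level $j$. It satisfies $(R_\pi y)[v]=y[\pi v]$ whenever $\pi v$ has length at most $L$.

### 5.2 The Instances

Let $m=\lfloor k/(Lq)\rfloor$, so that $m\ge d^3$. Choose sets $U_\alpha\subseteq[n]$ of size $m$, one for each $\alpha\in\mathcal A$, such that
$$\big||U_\alpha\cap U_{\alpha'}|-m^2/n\big|\le m/d\qquad(\alpha\ne\alpha').\tag{3}$$
Such sets exist. For independent uniform sets, Hoeffding's inequality for sampling without replacement shows that a given pair fails with probability at most $2e^{-2m/d^2}\le2e^{-2d}$. There are fewer than $d^2/2$ pairs.

Let $z_i(\alpha)=\mathbf 1[i\in U_\alpha]$. For $\omega\in\{0,1\}^L$, the reports are
$$x_{i,t}=R_{\omega_{<t}}z_i\quad(t\le L),\qquad x_{i,t}=0\quad(t>L).$$
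Let $\Gamma_\omega=\bigcup_{r\le L}C_{\omega_{\le r}}$. At most $Lqm\le k$ sensors lie in $\bigcup_{\alpha\in\Gamma_\omega}U_\alpha$. Let $G$ be any $n-k$ sensors outside this union. The prior takes $\omega$ uniformly at random.

Let $M_\omega$ set the coordinates in $\Gamma_\omega$ to zero. Define $\nu^\omega_t=\frac mnR_{\omega_{<t}}M_\omega\mathbf 1$ for $t\le L$, and $\nu_t^\omega=0$ afterwards.

**Lemma 5.2.** *With $\delta=16m\sqrt L/n$, each of these instances is a $\delta$-instance and satisfies $\|\mu_G-\nu^\omega\|\le\delta$.*

## A Deferred Proofs from Section 3

### Proof of Lemma 3.1

*Finite families.* Fix $\delta$ and a finite family of $\delta$-instances. Say that a deterministic convex estimator *succeeds* on an instance if its error is at most $R\delta$. Only finitely many patterns of success are possible. The minimax theorem therefore gives a finitely supported distribution on such estimators that succeeds on each instance with probability at least $3/4$. Run all the estimators in its support, and call their outputs *proposals*.

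In round $t$, let $r_t(y)$ be the least radius at which the closed ball around $y$ contains more than half the mass of the proposals. Output a proposal that minimizes $r_t$.

Put $r_t^*=r_t(\mu_{G,t})$. Some proposal is within $r_t^*$ of $\mu_{G,t}$, so $r_t(\hat\mu_t)\le2r_t^*$. The two majority balls intersect, which gives $\|\hat\mu_t-\mu_{G,t}\|_{\mathcal X}\le3r_t^*$.

At least half the mass is at distance at least $r_t^*$ from $\mu_{G,t}$. So at least a quarter of the mass is both that far and successful. Summing the squared errors of the successful estimators gives $\frac14\sum_t(r_t^*)^2\le(R\delta)^2$. The combined estimator therefore has error at most $6R\delta$ on the whole family.

*All $\delta$-instances.* A convex online estimator chooses a point of a compact set for each possible prefix of the data. These estimators form a compact space by Tychonoff's theorem. Having error at most $6R\delta$ on a given instance is a closed condition, and any finitely many of these conditions can be met together. Hence one estimator $\mathsf A_\delta$ meets all of them.

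*Unknown $\delta$.* In round $t$, pad $x_{\le t}$ with zeros and compute its least resilience over all sets $G$. This number is nondecreasing in $t$. If it is zero, output the majority report. Otherwise round it up to a power of two $\delta$, and give the round-$t$ output of $\mathsf A_\delta$.

This divides the rounds into epochs with values $\delta_1<\dots<\delta_J$, where $\delta_1$ may be zero. Let epoch $e$ end at round $t_e$, and let $G_e$ be a minimizing set at that round. Applying the guarantee to the padded prefix shows that, on epoch $e$, the output is within $6R\delta_e$ of $\mu_{G_e}$. This also holds when $\delta_e=0$, since the sensors of $G_e$ then agree.

The sequence that equals $\mu_{G_e}$ on each epoch $e$ differs from $\mu_{G_J}$ by
$$\sum_{e<J}(\mu_{G_e}-\mu_{G_{e+1}})\mathbf 1_{[t_e]}.$$
By Lemma 2.2(b), this has norm at most $\sum_{e<J}2(\delta_e+\delta_{e+1})\le6\delta_J$. For every $G$ we have $\delta_J\le2\rho(x,G)$ and $\|\mu_{G_J}-\mu_G\|\le4\rho(x,G)$. The total error is at most
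$$12R\delta_J+6\delta_J+4\rho(x,G)\le(24R+16)\rho(x,G).\qquad∎$$

### Proof of Lemma 3.2

We generate the instance in $T+1$ stages. Stage $t\le T$ selects the reports of round $t$, and stage $T+1$ selects $G$.

At the start of a stage, give each possible selection a weight equal to its prior probability conditional on the earlier selections. While at least two weights are positive, take the first two, $w$ and $w'$. Move mass $\min\{1/32,w,w'\}$ between them, in a direction chosen by a fair coin.

From any state, some sequence of at most $16$ tosses eliminates a weight. The stage therefore ends almost surely, at a time that we call $s_t$. The weights are bounded martingales, so each selection survives with conditional probability equal to its current weight.

It follows that the instance is distributed as the prior. At any time, its conditional law is the mixture, with the current weights, of the prior conditioned on each selection. This proves properties 1 and 2.

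The tosses of one stage affect later stages only through the selection they produce. Given the instance, the toss sequences of the stages are therefore independent, and the law of the $t$-th sequence depends only on $x_{\le t}$. The estimator can sample it in round $t$, which proves property 3. ∎

### Proof of Lemma 3.3

(a) Let $\kappa_i$ be the first time at which $p_s(i)\ge a$. The maximal inequality and $\sum_ip_s(i)=k$ give $\mathbb EN_a\le k/a$. Applied at time $\kappa_i<\infty$, they give $\sum_j\Pr(\kappa_i\le\kappa_j<\infty\mid\mathcal F_{\kappa_i})\le k/a$. Since $N_a^2\le2\sum_{i,j}\mathbf 1[\kappa_i\le\kappa_j<\infty]$, we obtain $\mathbb EN_a^2\le2(k/a)^2$.

(b) A sensor outside $G$ has $p_{s_{T+1}}(i)=1$, so it is flagged. Before $\tau_i$ we have $p_s(i)<1/4$, and one toss adds at most $1/32$.

(c) By (a), at most $K$ sensors are flagged with probability at least $9/10$. In that case $D$ contains $[n]\setminus G$, and
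$$u-\mu_G=-\frac1{n-|D|}\sum_{i\in G\cap D}x_i^\circ.$$
Lemma 2.2(a) bounds the norm by $(2/n)\cdot80n\delta$. ∎

### Proof of Lemma 3.6

*Centering.* Let $m_e=\mathbb E[\mu_G\mid\mathcal F_{\theta_e}]$. All instances that are still possible at time $\theta_e$ agree on $I_e$, so Lemma 2.2(b) gives $\|m_e-\mu_G\|_{I_e}\le4\delta$. For $f\in\mathbb R^n$, define the seminorms
$$\Phi_e(f)=\Big\|\sum_if(i)(x_i-m_e)\Big\|_{I_e},\qquad \Psi_e(f)=\Big\|\sum_if(i)x_i^\circ\Big\|_{I_e}.$$
The first is $\mathcal F_{\theta_e}$-measurable, and
$$|\Phi_e(f)-\Psi_e(f)|\le4\delta\|f\|_1.\tag{4}$$

*Resampling.* Given $\mathcal F_\infty$, draw sets $\tilde A_e$ independently. With probability $1/3$, draw $\tilde A_e$ from the conditional law of $A_e$ given $\mathcal F_{\theta_e}$. Otherwise let it be empty. Then
$$\mathbb E\,\Phi_e(\mathbf 1_{A_e})^2=3\,\mathbb E\,\Phi_e(\mathbf 1_{\tilde A_e})^2.$$

Say that epoch $e$ *keeps* sensor $i$ if $i\in\tilde A_e\cap G$ and $i\notin\tilde A_{e'}$ for all $e'>e$. Let $\mathcal H_e$ be the $\sigma$-field generated by $\mathcal F_{\theta_e}$ and $\tilde A_e$. Given $\mathcal F_{\theta_e}$, the set $\tilde A_e$ is independent of $\mathcal F_\infty$ and the other resampled sets. Hence, for $i\in\tilde A_e$,
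$$\Pr(e\text{ does not keep }i\mid\mathcal H_e)\le p_{\theta_e}(i)+\frac13\sum_{e'>e}\Pr(i\in A_{e'}\mid\mathcal F_{\theta_e})\le\frac23.$$
Here we used $\theta_e\le\theta_{e'}$ and the disjointness of the sets $A_{e'}$.

Put $f_e(i)=1/(3\Pr(e\text{ keeps }i\mid\mathcal H_e))$ if $e$ keeps $i$, and $f_e(i)=0$ otherwise. Then $f_e\in[0,1]^n$ and $\mathbb E[f_e\mid\mathcal H_e]=\frac13\mathbf 1_{\tilde A_e}$. Jensen's inequality gives
$$\mathbb E\,\Phi_e(\mathbf 1_{A_e})^2\le27\,\mathbb E\,\Phi_e(f_e)^2.\tag{5}$$
The vectors $f_e$ have disjoint supports inside $G$. They satisfy $\|f_e\|_1\le K$ and $\mathbb E\sum_e\|f_e\|_1\le K$.

*Using resilience.* Fix an outcome. Partition the epochs greedily into at most $1+\sum_e\|f_e\|_1/K$ groups, each of total mass at most $2K$. For one group $\mathcal B$ and independent uniform signs $\sigma_e$,
$$\sum_{e\in\mathcal B}\Psi_e(f_e)^2\le\mathbb E_\sigma\Big\|\sum_{e\in\mathcal B}\sigma_e\sum_if_e(i)x_i^\circ\Big\|^2\le(160n\delta)^2.$$
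For the first inequality, apply Jensen's inequality in each round $t\in I_e$ to the signs other than $\sigma_e$. The second is Lemma 2.2(a). Thus $\mathbb E\sum_e\Psi_e(f_e)^2\le2(160n\delta)^2$.

Finally, $\sum_e|A_e|^2$ and $\mathbb E\sum_e\|f_e\|_1^2$ are both at most $K^2\le n^2$. Applying (4) on both sides of (5) and summing over $e$ gives $\mathbb E\sum_e\Psi_e(\mathbf 1_{A_e})^2\le C(n\delta)^2$. ∎

### Proof of Theorem 3.5

Put $Y_t=\sum_{i\in D_t}x_{i,t}^\circ$. Rule (1) satisfies
$$\hat u_t-\mu_{G,t}=\frac{n-|D|}{|S_t|}(u_t-\mu_{G,t})+\frac{Y_t}{|S_t|}.$$
We may therefore take $\mathrm{err}=2\|Y\|/n$ in Theorem 3.4.

We use the following partition of the pairs $1\le a\le a'\le N$. Say that $c\in[N]$ has *scale* $j$ if it is an odd multiple of $2^j$, and assign it the rectangle
$$(c-2^j,c]\times[c,c+2^j).$$
The pair $(a,a')$ lies in exactly one rectangle, that of the unique $c\in[a,a']$ of highest scale. At a fixed scale, the first sides are disjoint and so are the second sides. There are at most $1+\log_2N$ scales.

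We label the rounds and the discarded sensors so that $i\in D_t$ exactly when the label of $t$ is at most the label of $i$. Let $I_c$ and $A_c$ be the rounds and the sensors whose labels lie in the two sides of rectangle $c$. There are two ways to choose the labels.

- *By time, with $N=T$.* Round $t$ has label $t$, and sensor $i$ has label $|\{t\in[T]:s_t<\tau_i\}|$. Take $\theta_c=s_c$. Every $t\in I_c$ has $s_t\le\theta_c$, and every $i\in A_c$ has $\tau_i>\theta_c$.
- *By path length, with $N=K$.* Round $t$ has label $1+|\{i:\tau_i\le s_t\}|$, and sensor $i_m$ has label $m$. Take $\theta_c=\tau_{i_c}$, or $\theta_c=s_{T+1}$ if fewer than $c$ sensors are flagged. The event $\{t\in I_c\}$ is decided at time $s_t$ and implies $s_t\le\theta_c$, so $I_c$ is $\mathcal F_{\theta_c}$-measurable. If $\tau_{i_c}=0$, then $I_c$ is empty and we replace $A_c$ by the empty set. Otherwise every $i\in A_c$ has $0<\theta_c\le\tau_i$.

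In both cases, Lemma 3.3(b) shows that the triples $(\theta_c,I_c,A_c)$ of one scale satisfy the hypotheses of Lemma 3.6. Moreover,
$$Y_t=\sum_{c:\,t\in I_c}\ \sum_{i\in A_c}x^\circ_{i,t}.$$
The triangle inequality over scales gives $(\mathbb E\|Y\|^2)^{1/2}\le Cn\delta(1+\log_2N)$. Choose the smaller $N$ and apply Theorem 3.4. ∎

## B Deferred Proofs from Section 4

### Proof of Lemma 4.2

The $\sigma$-field $\mathcal F_0$ is trivial. If $\tau=0$, then $\phi$ is constant and the left side vanishes. Assume that $\tau>0$.

Let $\kappa\le\tau$ be the first time at which $p_s(i)$ or $p_s(j)$ is at least $1/32$. Then $\kappa<\infty$ exactly when $\{i,j\}$ meets $W$. On $\{0<\kappa<\infty\}$, both $p_\kappa(i)$ and $p_\kappa(j)$ are at most $1/16$. The maximal inequality then gives $\Pr(\tau<\infty\mid\mathcal F_\kappa)\le1/2$. On this event put
$$a=\frac{\mathbb E[\phi\mid\mathcal F_\kappa]}{\Pr(\tau=\infty\mid\mathcal F_\kappa)}\in[0,1],$$
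and put $a=0$ elsewhere.

Let $h=\phi-a\mathbf 1[\tau=\infty]$. Then $h$ is $\mathcal F_\tau$-measurable and $|h|\le1$. On $\{\kappa>0\}$ we have $\mathbb E[h\mid\mathcal F_\kappa]=0$, and on $\{\kappa=0\}$ we have $Z_\kappa=0$. Hence $\mathbb E[Z_\kappa h]=0$, and optional stopping gives
$$\mathbb E[Z_\infty\phi]=\mathbb E\big[Z_\infty\, a\,\mathbf 1[\tau=\infty]\big]+\mathbb E[(Z_\tau-Z_\kappa)h].$$

If $a\ne0$ and $\tau=\infty$, then $\mathcal E_{ij}$ holds, because unflagged sensors are honest. So the first term is at most $\mathbb E[|Z_\infty|\mathbf 1_{\mathcal E_{ij}}]$ in absolute value.

By Davis's inequality, the second term is at most $C\,\mathbb EV'$ in absolute value, where
$$V'=\Big(\sum_{\kappa<s\le\tau}(Z_s-Z_{s-1})^2\Big)^{1/2}\le V.$$
This variable is $\mathcal F_\tau$-measurable and vanishes when $\kappa=\infty$. Lemma 3.3(b) gives $\Pr(i,j\in G\mid\mathcal F_\tau)\ge1/3$. Therefore
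$$\mathbb EV'\le3\,\mathbb E\big[V'\,\mathbf 1[i,j\in G]\big]\le3\,\mathbb E[V\mathbf 1_{\mathcal E_{ij}}].\qquad∎$$

### Proof of Theorem 4.1

Use rule (2). Put $g=u-\hat u$, $\mathrm{err}=\|g\|$, $\mathcal R^2=\mathbb E\|g\|^2$ and $\beta=\beta(\mathcal X)$. The prior has finite support, so $g$ is bounded. It is determined by time $s_{T+1}$ and takes countably many values. By Theorem 3.4, it suffices to show that $\mathcal R\le C\beta\delta$.

*A dual direction.* Choose $\lambda'_t\in\mathcal X^*$ with $\|\lambda_t'\|_{\mathcal X^*}=\|g_t\|_{\mathcal X}$ and $\langle\lambda_t',g_t\rangle=\|g_t\|_{\mathcal X}^2$. Let $\lambda_t=\lambda_t'-\mathbb E[\lambda_t'\mid\mathcal F_{s_t}]$. Both $g_t$ and $\lambda_t$ have mean zero given $\mathcal F_{s_t}$, while $\hat u_t$ and $\mu_{[n],t}$ are $\mathcal F_{s_t}$-measurable. Consequently
$$\mathcal R^2=\mathbb E\langle\lambda,g\rangle=\mathbb E\langle\lambda,u-\mu_{[n]}\rangle,\qquad \mathbb E\|\lambda\|_*^2\le4\mathcal R^2.\tag{6}$$

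Let $\Lambda_s=\mathbb E[\lambda\mid\mathcal F_s]$ and $\Delta_s=\Lambda_s-\Lambda_{s-1}$. Component $t$ of $\Lambda_s$ vanishes on $\{s\le s_t\}$. So $\Delta_s$ is supported on rounds whose reports are known at time $s-1$. It follows that
$$Z_s^{ij}=\langle\Lambda_s,x_j-x_i\rangle$$
is a bounded martingale starting at $0$, with increments $\langle\Delta_s,x_j-x_i\rangle$. Let $V^{ij}$ be its square function, as in Lemma 4.2.

*Splitting into pairs.* Let $S^{(m)}=[n]\setminus\{i_1,\dots,i_m\}$. For $1\le m\le|D|$,
$$\mu_{S^{(m)}}-\mu_{S^{(m-1)}}=\frac1{(n-m)(n-m+1)}\sum_{j\in S^{(m)}}(x_j-x_{i_m}).$$
Define $\phi_{ij}=n^2/(4(n-m)(n-m+1))$ if $i=i_m\in D$ and $j\in S^{(m)}$, and $\phi_{ij}=0$ otherwise. Summing over $m$ gives
$$u-\mu_{[n]}=\frac4{n^2}\sum_{i\ne j}\phi_{ij}(x_j-x_i).$$

We have $\phi_{ij}\in[0,1]$ because $m\le n/2$. At time $\min\{\tau_i,\tau_j\}$ we know whether $i$ precedes $j$ on the list and, if it does, its position. So $\phi_{ij}$ satisfies the hypotheses of Lemma 4.2. Together with (6), this yields
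$$\mathcal R^2\le\frac C{n^2}\,\mathbb E\sum_{i\ne j}\big(|Z_\infty^{ij}|+V^{ij}\big)\mathbf 1_{\mathcal E_{ij}}.\tag{7}$$

*Using resilience.* Fix an outcome, and let $d_i$ be the number of $j\ne i$ for which $\mathcal E_{ij}$ holds. Then $d_i\le n$, $d_i=0$ outside $G$, and $\sum_id_i\le2n|W|$. For any $\ell\in(\mathcal X^*)^T$, Lemma 2.2(a) with $f_i=\pm d_i/n$ gives
$$\sum_{i\ne j}|\langle\ell,x_j-x_i\rangle|\mathbf 1_{\mathcal E_{ij}}\le2\sum_{i\in G}d_i|\langle\ell,x_i^\circ\rangle|\le4n^2\delta\Big(1+\frac{2|W|}k\Big)\|\ell\|_*.\tag{8}$$

Let $\lambda^\sigma=\sum_s\sigma_s\Delta_s$, where the $\sigma_s$ are fresh independent uniform signs. Almost surely this sum has finitely many nonzero terms. Khintchine's inequality gives $V^{ij}\le C\,\mathbb E_\sigma|\langle\lambda^\sigma,x_j-x_i\rangle|$. Applying Definition 2.3 in $\mathcal X^*$ to each component, followed by Fatou's lemma, gives $\mathbb E\|\lambda^\sigma\|_*^2\le\beta^2\,\mathbb E\|\lambda\|_*^2$.

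Now substitute (8) into (7), with $\ell=\lambda$ and with $\ell=\lambda^\sigma$:
$$\mathcal R^2\le C\delta\,\mathbb E\Big[\Big(1+\frac{2|W|}k\Big)\big(\|\lambda\|_*+\|\lambda^\sigma\|_*\big)\Big]\le C\beta\delta\,\mathcal R.$$
The last step uses Cauchy–Schwarz, (6), and the bound $\mathbb E|W|^2\le2(32k)^2$ from Lemma 3.3(a). ∎

### Proof of Corollary 4.3

Run the estimator of Theorem 4.1 with $k=\lceil2\varepsilon n\rceil$, which is at most $\min\{3\varepsilon n,n/80\}$. In the analysis take $\mu^*=0$, and put $\delta=\delta_P(\varepsilon)$ and $\theta=\delta/\varepsilon$. If $\delta=0$, then $P$ is a point mass and the error is zero. Assume that $\delta>0$.

For a unit vector $v$ we have $\Pr(\langle v,X\rangle>\theta)\le\varepsilon$. Otherwise a weight $w$ of mean $\varepsilon$ supported on this event would contradict the definition of $\delta$. Hence $\mathbb E(\langle v,X\rangle-\theta)_+\le\delta$.

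Every admissible $w$ satisfies $\mathbb E[w|\langle v,X\rangle|]\le2\delta\|v\|$ for all $v$. Averaging over a standard Gaussian $v$ gives $\mathbb E[w\|X\|]\le3\sqrt M\delta$. With $B=300\sqrt M\theta$, the argument above then gives $\Pr(\|X\|>B)\le\varepsilon/100$.

Let $X_i'=X_i\mathbf 1[\|X_i\|\le B]$, so that $\|\mathbb EX_i'\|\le\delta$. With probability at least $0.99$, truncation changes at most $\varepsilon n$ points. On that event the observed data equal $X'_i$ on some set $G$ of $n-k$ sensors.

Define $\Xi=\frac1n\max_{|A|\le k}\|\sum_{i\in A}X_i'\|$ and $\bar X=\frac1n\sum_iX_i'$. Then
$$\Xi\le\frac{k\theta}n+\sup_{\|v\|=1}\frac1n\sum_i(\langle v,X_i'\rangle-\theta)_+.$$
Symmetrization and the contraction inequality bound the expectation of the supremum by $\delta+2B/\sqrt n$. Also $\mathbb E\|\bar X\|\le\delta+B/\sqrt n$. Since $B/\sqrt n\le300\delta$, Markov's inequality gives $\Xi+\|\bar X\|=O(\delta)$ with probability at least $0.99$.

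On both events, $\|\mu_G\|\le2(\Xi+\|\bar X\|)$ and $\rho(x,G)\le\Xi+\|\mu_G\|$. The error is therefore $O(\delta)$. Both events depend only on the clean sample. ∎

## C Deferred Proofs from Section 5

### Proof of Lemma 5.2

Define cleaned reports $\tilde x_{i,t}=R_{\omega_{<t}}M_\omega z_i$ for $t\le L$, and zero afterwards. They agree with the actual reports on $G$, and their mean over all $n$ sensors is $\nu^\omega$. We claim that
$$\Big\|\sum_{i\in A}(\tilde x_i-\nu^\omega)\Big\|\le8m\sqrt L=\frac{n\delta}2\qquad\text{for all }A\subseteq[n],\ |A|\le k.\tag{9}$$
Taking $A=[n]\setminus G$ gives $\|\mu_G-\nu^\omega\|\le\delta$. It then follows that $\rho(x,G)\le\delta/2+k\delta/n\le\delta$. So it remains to prove (9).

Fix $A$, and let $c(\alpha)=|U_\alpha\cap A|/m-|A|/n\in[-1,1]$. By (3), the Gram matrix of the vectors $\mathbf 1_{U_\alpha}-\frac mn\mathbf 1$ has operator norm at most $2m$. Their inner products with $\mathbf 1_A$ are $mc(\alpha)$, so $\|c\|_2^2\le2k/m\le4Lq$.

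Put $y=M_\omega c$. Round $t$ of the sum in (9) equals $mR_{\omega_{<t}}y$, and
$$\|y\|_\infty\le1,\qquad\|y\|_2^2\le4Lq,\qquad y[\omega_{\le r}]=0\quad(r\in[L]).$$

*The inner-product norm.* A coordinate at level $r$ appears with weight $1/(r-t+1)$ in each round $t\le r$. These weights sum to at most $H_L$, so
$$\sum_t|R_{\omega_{<t}}y|^2\le\|y\|_2^2/q\le4L.$$

*The path seminorm.* Let $N_t=\operatorname{path}(R_{\omega_{<t}}y)$. Then
$$N_t=\Big|\sum_{r=t}^L\frac{y[\xi^t_{\le r}]}{r-t+1}\Big|$$
for some $\xi^t\in\{0,1\}^L$ extending $\omega_{<t}$. We may take $\xi^t\ne\omega$, since $\omega$ itself gives $0$. Let $h_t\ge t$ be the first position at which $\xi^t$ and $\omega$ differ. The terms with $r<h_t$ vanish.

Let $\mathcal V$ be the set of nonempty prefixes of $\xi^1,\dots,\xi^L$. It has at most $L$ strings of each length. The Gram matrix of the vectors $\mathbf 1_{C_v}$, for $v\in\mathcal V$, therefore has norm at most $q+L^2\le2q$. Hence
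$$\sum_{v\in\mathcal V}y[v]^2\le2\|y\|_2^2/q\le8L.$$
Let $w_h$ be the part of this sum that comes from strings whose first disagreement with $\omega$ is at position $h$. Then $\sum_hw_h\le8L$.

Fix $t$, and write $g=h_t-t+1$, $w=w_{h_t}$ and $J=g+\lfloor w\rfloor\ge w$. Bound the terms with $r-t+1\le J$ using $\|y\|_\infty\le1$, and the remaining terms by Cauchy–Schwarz:
$$N_t\le\sum_{j=g}^J\frac1j+\sqrt w\Big(\sum_{j>J}\frac1{j^2}\Big)^{1/2}\le2+\ln\Big(1+\frac wg\Big).$$

So for $s>0$, the inequality $N_t>2+s$ forces $1\le h_t-t+1<w_{h_t}/(e^s-1)$. For each $h$, at most $w_h/(e^s-1)$ rounds with $h_t=h$ satisfy this. Therefore
$$\sum_t(N_t-2)_+^2\le\int_0^\infty2s\,\frac{8L}{e^s-1}\,ds=\frac{8\pi^2}3L\le27L.$$
This gives $\sum_tN_t^2\le(2+\sqrt{27})^2L\le52L$.

Adding the two bounds gives $\sum_t\|R_{\omega_{<t}}y\|_{\mathcal X_L}^2\le56L\le64L$, which proves (9). ∎

### Proof of Theorem 5.1

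Suppose that $\omega$ and $\omega'$ first differ at a position $t\le\lceil L/2\rceil$. For every $r\ge t$,
$$(M_\omega\mathbf 1)[\omega_{\le r}]=0,\qquad (M_{\omega'}\mathbf 1)[\omega_{\le r}]\ge1-L/q\ge1/2.$$
Evaluating along the path $\omega$ gives
$$\operatorname{path}(\nu_t^{\omega'}-\nu_t^\omega)\ge\frac m{2n}H_{L-t+1}\ge\frac{m\ln L}{4n},\tag{10}$$
where we used $H_{L-t+1}\ge\ln(1+L/2)\ge\frac12\ln L$.

Fix the estimator's randomness. The reports $x_{\le t}$, and hence $\hat\mu_t$, depend only on $\omega_{<t}$. By (10) and the triangle inequality, there is a value of the bit $\omega_t$ for which *every* continuation satisfies
$$\|\hat\mu_t-\nu_t^\omega\|_{\mathcal X_L}\ge\frac{m\ln L}{8n}.$$

Given $\omega_{<t}$, the bit takes that value with probability $1/2$. By Hoeffding's inequality, with probability at least $1-e^{-L/16}$ it does so in at least $L/8$ of the first $\lceil L/2\rceil$ rounds. On that event,
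$$\|\hat\mu-\nu^\omega\|\ge\sqrt{\frac L8}\cdot\frac{m\ln L}{8n}=\frac{\delta\ln L}{128\sqrt8}\ge\frac{\delta\ln L}{400}.$$
Lemma 5.2 now gives the stated bound on $\|\hat\mu-\mu_G\|$.

For $\ell_\infty^{2^L}$, apply the linear map $y\mapsto(\sum_jy[\xi_{\le j}]/j)_{\xi\in\{0,1\}^L}$ to every report. The image of $y$ has supremum norm $\operatorname{path}(y)$. Both Lemma 5.2 and (10) hold for this seminorm, so the same proof applies. ∎
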